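# SLICE CONVERGENCE OF SAMPLED CONVEX PROBLEMS: LAWS OF LARGE NUMBERS AND SADDLE POINTS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract.* We determine the separable Banach spaces $X$ on which convex integral functionals are the slice limits of their sample averages. The integrands are assumed to have an integrable lower bound of linear growth. For the class of integrands whose random part is real-valued with finite mean, convergence in probability always holds if and only if $X$ contains no copy of $\ell^1$, and almost sure convergence always holds if and only if $X^*$ is separable. Without the restriction on the random part, either property is equivalent to reflexivity. Whenever the condition on $X$ fails, there is an integrand in the class for which no sequence of quadrature rules converges. Under a closedness and integrability condition, we extend the classification to the convex parents of Lagrangians and apply it to saddle points, convex programming and optimal control.

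*Mathematics Subject Classification.* 49J45, 90C15, 46B20, 60F15, 54B20.

*Key words and phrases.* Slice topology, law of large numbers, integral functionals, saddle points, spaces not containing $\ell^1$, stochastic programming.

• **Introduction.** Many convex problems of stochastic programming and optimal control have the form
$$\inf_{x\in X}Pf(x),\qquad Pf(x)=\int f_t(x)\,P(dt),$$
where $X$ is a Banach space and $P$ is a probability measure. To compute, one replaces $P$ by a measure with finite support, such as the empirical measure $P_n$ of a sample. When constraints are dualized, the same replacement is made in a Lagrangian $\int K_t(x,y^*)P(dt)$. One then wants to recover the optimal value and the saddle points in the limit.

Attouch and Wets [2] built a convergence theory for saddle functions, and in reflexive spaces it was linked to Mosco convergence of the convex parents in [3]. Bagh [4] proposed slice convergence for the nonreflexive case. Among his examples is the discretization of a control problem in which the control acts through a compact operator. This program leaves a basic question: in which spaces does discretizing the measure produce slice convergence?

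King and Wets [16] proved almost sure Mosco convergence of $P_nf$ in separable reflexive spaces, where it coincides with slice convergence. Epi-convergence is known much more generally [9], [17], but without compactness it gives no lower bound for the sampled optimal values. For Minkowski averages of random sets, Hess [11] obtained slice convergence when the dual is separable.

We answer the question for every separable $X$. All integrands have a proper mean and satisfy the lower bound (0.1) below. We say that $f$ has *deterministic constraints* if it is the sum of a fixed closed convex function and a real-valued integrand with finite mean. Theorem 2.4 states the following.

(a) $P_nf$ slice converges to $Pf$ in probability for all $f$ with deterministic constraints if and only if $X$ contains no copy of $\ell^1$.

(b) The convergence is almost sure for all these $f$ if and only if $X^*$ is separable.

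(c) Either kind of convergence holds for all integrands if and only if $X$ is reflexive.

The counterexamples defeat every sequence of nodes and weights. Thus, on each of these classes, sampling succeeds as soon as any quadrature method does.

Theorem 2.5 is the corresponding result for admissible Lagrangians with a separable perturbation space $Y$. Convergence in probability needs no condition on $Y$, whereas almost sure convergence needs a separable $Y^*$. We also treat individual integrands with random constraints, assuming that $X$ contains no copy of $\ell^1$ and that the $f_t$ have a common point of continuity. The sampled infima over large balls then converge to the value of a relaxed problem on $X^{**}$. Slice convergence in probability holds exactly when biconjugation commutes with the integral.

For linear integrands, (a) is essentially known from the work of Haydon [10], Talagrand [23] and van Handel [25], and the argument of Lemma 1.2 is adapted from [25]. Bounding a sample average from below by averaged affine minorants is also a familiar device; see [7] for a recent use. The separation between (a) and (b) cannot occur for linear integrands, and we obtain it from a construction of Stegall [21].

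Terán [24] gives a law for random sets in arbitrary separable spaces that unifies the Wijsman, Mosco and slice laws. The order of quantifiers matters in such statements. For us, almost sure slice convergence means that one null set serves for all test sets. Proposition 2.2 shows that in this sense the hypothesis of Hess cannot be removed.

• **Preliminaries.** All spaces are real, and $X$, $Y$ are separable Banach spaces, possibly $\{0\}$. We write $X\not\supset\ell^1$ if no subspace of $X$ is isomorphic to $\ell^1$. For a Banach space $Z$, let $\mathcal E(Z)$ be the set of proper convex lower semicontinuous (lsc) functions on $Z$. The conjugate $h^*$ is defined on $Z^*$, and $h^{**}$ is defined on all of $Z^{**}$. The indicator and the support function of a set $A$ are $\delta_A$ and $\sigma_A$.

The *slice topology* on $\mathcal E(Z)$ is generated by the maps $h\mapsto\operatorname{dist}(\operatorname{epi}h,B)$, where $B\subset Z\times\mathbb R$ is nonempty, closed, bounded and convex. We use it only through the following description.

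**Theorem 0.1.** [5, Ch. 8] *The slice topology has as a subbase the sets*
$$\{h:\operatorname{epi}h\cap V\ne\emptyset\},\qquad\{h:\operatorname{epi}h^*\cap W\neq\emptyset\},$$
*where $V\subset Z\times\mathbb R$ and $W\subset Z^*\times\mathbb R$ are norm open.*

Let $(T,\mathcal A,P)$ be a complete probability space, and write $Pu=\int u\,dP$. An *integrand* on $X$ is a jointly measurable function $(t,x)\mapsto f_t(x)$ such that $f_t\in\mathcal E(X)$,
$$f_t(x)\ge-m(t)(1+\|x\|)\tag{0.1}$$
for some integrable $m\geq0$, and $Pf\not\equiv+\infty$. By Fatou's lemma, $Pf\in\mathcal E(X)$. The integrand has *deterministic constraints* if $f_t=h+f^0_t$, where $h\in\mathcal E(X)$ and $f^0$ is an integrand with $f^0_t$ and $Pf^0$ real-valued. These real-valued functions are then continuous.

A *quadrature* is a finite convex combination $Q=\sum\lambda_i\varepsilon_{t_i}$ of point masses with $\lambda_i>0$. The $t_i$ are its *nodes*, and $Qu=\sum\lambda_iu(t_i)$. A statement holds *for $Q$ near $P$* if there are a null set $N$, integrable functions $u_1,\dots,u_k$ and $\eta>0$ such that it holds for every quadrature with no node in $N$ and with $|Qu_j-Pu_j|<\eta$ for all $j$. Limits *as $Q\to P$* are understood accordingly. For example,
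$$\|Qy-Py\|\to0\quad\text{as }Q\to P\tag{0.2}$$
for a Bochner integrable $y:T\to Y$. To see this, approximate $y$ in mean by a simple function $s$, and test against $\|y-s\|$ and the indicators of the level sets of $s$.

Let $P_n$ be the empirical measure of independent points $t_1,\dots,t_n$ with law $P$. Consider functions $h_Q$ indexed by quadratures, and $h_P\in\mathcal E(Z)$. They obey the *weak law* if, for each slice neighborhood $\mathcal U$ of $h_P$, the inner probability of $\{h_{P_n}\in\mathcal U\}$ tends to $1$. They obey the *strong law* if $h_{P_n}$ slice converges to $h_P$ almost surely. For an integrand $f$, these terms refer to $h_Q=Qf$.

**Lemma 0.2.** *Suppose $h_Q$ slice converges to $h_P$ as $Q\to P$. Then the weak law holds, and for each neighborhood $\mathcal U$ of $h_P$, almost surely $h_{P_n}\in\mathcal U$ for all large $n$. If $Z^*$ is separable, the strong law holds.*

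*Proof.* Apply the scalar law of large numbers to the finitely many test functions attached to $\mathcal U$. If $Z^*$ is separable, the subbase in Theorem 0.1 can be taken countable. $\square$

The same proof applies to stationary ergodic samples. We shall also need two groups of results on the geometry of $X$.

**Theorem 0.3.** *If $X\not\supset\ell^1$, every bounded sequence in $X$ has a weakly Cauchy subsequence* [20], *and every element of $X^{**}$ is the weak\* limit of a sequence in $X$* [18]. *If $X$ contains a copy of $\ell^1$, there is a bounded linear map of $X$ onto $C[0,1]$* [19].

Let $\Delta=\{0,1\}^{\mathbb N}$. For a finite binary word $s$, let $\Delta_s$ be the set of sequences that begin with $s$.

**Theorem 0.4.** [21] *If $X^*$ is not separable and $\varepsilon>0$, there are a weak\* continuous map $b\mapsto x_b^*$ from $\Delta$ into the unit ball of $X^*$ and vectors $x_s\in X$ with $\|x_s\|\le2$ such that*
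$$|\langle x_s,x_b^*\rangle-1_{\Delta_s}(b)|\le\varepsilon\quad\text{for all }s\text{ and }b.$$

We use freely the measurable projection and selection theorems for Souslin spaces [8, Ch. III], and Fenchel duality, with attainment, under the usual continuity condition.

**1. Continuity with respect to the measure.** In this section we prove the positive results. By Theorem 0.1, the main task is to approximate in norm each affine minorant of $Pf$ by affine minorants of $Qf$. We begin with two lemmas. The first is a form of a classical result of Strassen [22].

**Lemma 1.1.** *Let $f$ be an integrand with $f_t$ and $Pf$ real-valued, and let $(x^*,c)\in\operatorname{epi}(Pf)^*$. There are a weak\* measurable $g:T\to X^*$ and an integrable $\varphi$ such that*
$$f_t\ge\langle\cdot,g(t)\rangle-\varphi(t)\quad\text{for almost every }t,\tag{1.1}$$
*$P\varphi=c$, and $x\mapsto\langle x,g\rangle$ is a bounded map into $L^1(P)$ with $P\langle x,g\rangle=\langle x,x^*\rangle$.*

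*Proof.* On the vector space of measurable simple maps $u:T\to X$, the function $I(u)=c+\int f_t(u(t))P(dt)$ is finite and convex. It dominates $x^*$ on the constant maps. By the Hahn–Banach theorem, $x^*$ has a linear extension $\ell\le I$. For $x\in X$, $A\in\mathcal A$ and $a\in\mathbb R$,
$$a\,\ell(1_Ax)\le I(0)+\int_A\big(f_t(ax)-f_t(0)\big)P(dt).$$
Taking $a$ large and of either sign shows that $\ell(1_Ax)\to0$ as $P(A)\to0$. Hence $A\mapsto\ell(1_Ax)$ is a measure with an integrable density $\gamma_x$.

Let $X_0$ be a countable dense rational subspace of $X$. Outside one null set, $x\mapsto\gamma_x(t)$ is rational-linear on $X_0$. Put
$$\varphi(t)=\sup_{x\in X_0}\{\gamma_x(t)-f_t(x)\}\ge-f_t(0).$$
The maximum over a finite subset of $X_0$ has integral $\ell(u)-I(u)+c\le c$ for a suitable simple $u$. By monotone convergence, $P\varphi\le c$. Add a nonnegative constant to $\varphi$ to get equality.

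Since $f_t$ is continuous, for almost every $t$ the map $x\mapsto\gamma_x(t)$ is bounded above near $0$. It therefore extends to some $g(t)\in X^*$ satisfying (1.1). Put $g=0$ elsewhere. For each $x$, the function $\langle x,g\rangle$ is measurable and lies between $-f_t(-x)-\varphi$ and $f_t(x)+\varphi$. The resulting map $X\to L^1(P)$ has closed graph, so it is bounded. The identity $P\langle x,g\rangle=\langle x,x^*\rangle$ now extends from $X_0$ to $X$. $\square$

If $g$ is weak\* measurable, then $\|g\|$ is measurable. When $\|g\|$ is integrable, $Pg$ denotes the weak\* integral. Such a $g$ need not be Bochner integrable.

**Lemma 1.2.** *Let $X\not\supset\ell^1$, and let $g:T\to X^*$ be weak\* measurable with $\|g\|$ integrable. Then $\|Qg-Pg\|\to0$ as $Q\to P$.*

*Proof.* Truncating $g$ and testing against $\|g\|1_{\{\|g\|>r\}}$, we reduce to the case $\|g\|\le1$. Let $H$ be a countable dense subset of the unit ball of $X$, and put $u_x=\langle x,g\rangle$.

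Step 1: Fix $\alpha<\beta$. Say that $x$ *splits* $A\in\mathcal A$ if $A\cap\{u_x<\alpha\}$ and $A\cap\{u_x>\beta\}$ both have positive measure. For a finite measurable partition $\pi$, let $\Sigma(\pi,x)$ be the union of the cells split by $x$. This set decreases when $\pi$ is refined. We claim that
$$\inf_\pi\sup_{x\in H}P(\Sigma(\pi,x))=0.\tag{1.2}$$

If not, there are $\eta>0$ and $x_\pi\in H$ with $P(\Sigma(\pi,x_\pi))\ge\eta$ for every $\pi$. The indicators of these sets form a net, directed by refinement. It has a weak cluster point $\chi\geq0$ in $L^2(P)$ with $P\chi\ge\eta$.

Let $A_1,\dots,A_k$ be subsets of $\{\chi>0\}$ of positive measure. There is a $\pi$ such that each $A_j$ is a union of cells and $P(A_j\cap\Sigma(\pi,x_\pi))>0$. Then $x_\pi$ splits every $A_j$. By induction we obtain $x_1,x_2,\dots\in H$ such that each finite pattern of inequalities $u_{x_j}<\alpha$ or $u_{x_j}>\beta$ occurs on a set of positive measure.

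Given scalars $a_1,\dots,a_n$, choose $t$ with $u_{x_j}(t)>\beta$ when $a_j>0$ and $u_{x_j}(t)<\alpha$ otherwise. Choose $t'$ with the opposite pattern. Then
$$2\Big\|\sum a_jx_j\Big\|\ge\Big\langle\sum a_jx_j,\,g(t)-g(t')\Big\rangle\ge(\beta-\alpha)\sum|a_j|.$$
Thus the $x_j$ span a copy of $\ell^1$. This contradiction proves (1.2).

Step 2: Let $\varepsilon=1/k$. Apply (1.2) to the pairs $(j\varepsilon,(j+1)\varepsilon)$, $-k\le j<k$, and take a common refinement. We get a partition $\pi$ such that, for each $x\in H$, the cells split for at least one pair have total measure at most $\varepsilon$.

For a cell $A$ of positive measure, let $a_A$ and $b_A$ be the essential infimum and supremum of $u_x$ on $A$. If $A$ is split for no pair, then $b_A-a_A\le2\varepsilon$. Hence $\sum_AP(A)(b_A-a_A)\le4\varepsilon$.

Since $H$ is countable, there is a null set $N$, containing the null cells, outside which $a_A\le u_x\le b_A$ on $A$ for all $A$ and all $x\in H$. If $Q$ has no node in $N$ and $\sum_A|Q(A)-P(A)|\le\varepsilon$, then
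$$Qu_x\le\sum_AQ(A)b_A\le\sum_AP(A)b_A+\varepsilon\le Pu_x+5\varepsilon.$$
The supremum over $x\in H$ gives $\|Qg-Pg\|\le5\varepsilon$. $\square$

For an integrand $f$, let $M(f)$ be the set of pairs $(Pg,P\varphi)$ such that $g$ is weak\* measurable, $\|g\|$ and $\varphi$ are integrable, and (1.1) holds. This is a convex subset of $\operatorname{epi}(Pf)^*$. We call $f$ *regular* if $M(f)$ is norm dense in $\operatorname{epi}(Pf)^*$. For $k\ge1$ put
$$f^k_t(x)=\inf_{z\in X}\{f_t(z)+(m(t)+k)\|x-z\|\}.$$

**Lemma 1.3.** *We have $\operatorname{epi}(Pf^k)^*\subset M(f)$. The norm closure of $M(f)$ is the epigraph of a function $\psi\in\mathcal E(X^*)$, and $\psi^*=Pf$ on $X$.*

*Proof.* The function $f_t^k$ is convex, is $(m(t)+k)$-Lipschitz, and satisfies (0.1). It is measurable in $t$ by the projection theorem. Its mean is finite, because it is at most $f_t(x_1)+(m(t)+k)\|x-x_1\|$ for any $x_1\in\operatorname{dom}Pf$. So Lemma 1.1 applies to $f^k$, and (1.1) forces $\|g\|\le m+k$. This proves the inclusion.

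The closure of $M(f)$ is nonempty, convex, stable under increasing the last coordinate, and contained in $\operatorname{epi}(Pf)^*$. It is therefore the epigraph of some $\psi\in\mathcal E(X^*)$, and $(Pf)^*\le\psi\le(Pf^k)^*$. Hence $Pf^k\le\psi^*\le Pf$ on $X$. Finally, $f^k_t\uparrow f_t$ by lower semicontinuity, so $Pf^k\uparrow Pf$. $\square$

Thus $f$ is regular exactly when $\psi=(Pf)^*$.

**Proposition 1.4.** *An integrand $f$ is regular in each of the following cases:*

(i) *$X$ is reflexive;*

(ii) *$X\not\supset\ell^1$ and $f$ has deterministic constraints.*

*Proof.* In case (i), Lemma 1.3 and the Fenchel–Moreau theorem give $\psi=(Pf)^*$.

In case (ii), write $f_t=h+f^0_t$. Since $Pf^0$ is continuous, $\operatorname{epi}(Pf)^*=\operatorname{epi}h^*+\operatorname{epi}(Pf^0)^*$. Also $\operatorname{epi}h^*+M(f^0)\subset M(f)$. We may therefore assume $h=0$.

Let $(x^*,c)\in\operatorname{epi}(Pf)^*$, take $g,\varphi$ from Lemma 1.1, and put $A_k=\{\|g\|>k\}$. Then $P(A_k)\to0$. We claim that
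$$\sup_{\|x\|\le1}\int_{A_k}\langle x,g\rangle\,dP\to0.\tag{1.3}$$
Otherwise $\int_{A_{k_j}}\langle x_j,g\rangle dP\ge\eta>0$ for some $k_j\to\infty$ and $\|x_j\|\le1$. By Theorem 0.3 we may take $(x_j)$ weakly Cauchy. Then $\int_A\langle x_j,g\rangle dP$ converges for every $A$. By the Vitali–Hahn–Saks theorem these measures are uniformly absolutely continuous, which is a contradiction.

Fix a pair $(g_0,\varphi_0)$ as in the definition of $M(f)$, and replace $(g,\varphi)$ by $(g_0,\varphi_0)$ on $A_k$. The new pairs define elements of $M(f)$, which converge to $(x^*,c)$ by (1.3). $\square$

**Theorem 1.5.** *If $X\not\supset\ell^1$ and $f$ is regular, then $Qf$ slice converges to $Pf$ as $Q\to P$.*

*Proof.* For $x\in\operatorname{dom}Pf$ we have $Qf(x)\to Pf(x)$. Hence $Qf\in\mathcal E(X)$ for $Q$ near $P$, and an open set that meets $\operatorname{epi}Pf$ meets $\operatorname{epi}Qf$ for $Q$ near $P$.

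An open set $W$ that meets $\operatorname{epi}(Pf)^*$ contains a point $(Pg,P\varphi)$ of $M(f)$. For $Q$ near $P$, the point $(Qg,Q\varphi)$ lies in $\operatorname{epi}(Qf)^*$ by (1.1), and in $W$ by Lemma 1.2. Theorem 0.1 completes the proof. $\square$

We turn to Lagrangians. Let $F_t(x,y)$ be jointly measurable with $F_t\in\mathcal E(X\times Y)$, and let
$$K_t(x,y^*)=\inf_{y\in Y}\{F_t(x,y)-\langle y,y^*\rangle\}.$$
Averaging these Lagrangians corresponds to the following operation on their convex parents:
$$\Phi_Q(x,y)=\inf\Big\{\sum\lambda_iF_{t_i}(x,y_i):\sum\lambda_iy_i=y\Big\}.$$
Similarly, $\Phi_P(x,y)$ is the infimum of $Pa$ over all integrable $a$ and Bochner integrable $v:T\to Y$ with $Pv=y$ and $F_t(x,v(t))\le a(t)$ almost everywhere. Let $F_Q$ and $F_P$ be the lsc hulls of these convex functions.

Call $x$ *feasible* if $\Phi_P(x,\cdot)\not\equiv+\infty$. The interchange theorem for infima and integrals [12, Theorem 2.2] gives, for feasible $x$,
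$$\inf_y\{\Phi_P(x,y)-\langle y,y^*\rangle\}=\int K_t(x,y^*)P(dt).\tag{1.4}$$

We call $F$ *admissible* if $F_P$ is proper and the following holds for each $y^*$ with $F_P^*(\cdot,y^*)\not\equiv+\infty$: the *section* $k_t=K_t(\cdot,y^*)$ agrees for almost every $t$ with an integrand, and every point of $\operatorname{dom}Pk$ is feasible. In that case (1.4) yields
$$F_P^*(\cdot,y^*)=(Pk)^*.\tag{1.5}$$
We say that $F$ has deterministic constraints if all these sections do.

When $Y=\{0\}$, every integrand is admissible. When $X=\{0\}$, the indicator of a random closed convex set with an integrable selection is admissible and has deterministic constraints. In that case $F_Q$ is the indicator of the closed Minkowski average. Convex programs give further examples in Section 3.

**Theorem 1.6.** *Let $X\not\supset\ell^1$, and let $F$ be admissible with regular sections. Then $F_Q$ slice converges to $F_P$ as $Q\to P$. This applies to every admissible $F$ with deterministic constraints, and to every admissible $F$ if $X$ is reflexive.*

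*Proof.* An open set $V$ that meets $\operatorname{epi}F_P$ contains a point $(x,Pv,Pa)$, with $v$ and $a$ as in the definition of $\Phi_P$. By (0.2), $(x,Qv,Qa)\in V\cap\operatorname{epi}F_Q$ for $Q$ near $P$.

By (1.5) and regularity, an open set $W$ that meets $\operatorname{epi}F_P^*$ contains a point $(Pg,y^*,P\varphi)$, where $\|g\|$ and $\varphi$ are integrable and, for almost every $t$,
$$F_t(x,y)\ge\langle x,g(t)\rangle+\langle y,y^*\rangle-\varphi(t)\quad\text{for all }x,y.$$
Averaging and using Lemma 1.2, we get $(Qg,y^*,Q\varphi)\in W\cap\operatorname{epi}F_Q^*$ for $Q$ near $P$. The two conclusions also show that $F_Q$ is proper for $Q$ near $P$. Now apply Theorem 0.1. The last assertion follows from Proposition 1.4. $\square$

We close this section by finding what sampling computes when $f$ is not known to be regular.

**Lemma 1.7.** *If $X\not\supset\ell^1$, the function $\psi$ of Lemma 1.3 satisfies*
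$$\psi^*(x^{**})=\int f_t^{**}(x^{**})P(dt)\quad\text{for all }x^{**}\in X^{**}.$$

*Proof.* By Theorem 0.3, $x^{**}$ is the weak\* limit of a bounded sequence in $X$. It is therefore a Borel function on the Souslin space $(X^*,w^*)$. By dominated convergence, $\langle x^{**},Pg\rangle=P\langle x^{**},g\rangle$ whenever $\|g\|$ is integrable.

A countable dense family of measurable selections of $\operatorname{epi}f_t$ shows that $f_t^*(x^*)$ is jointly measurable. Hence
$$\theta_k(t)=\sup\{\langle x^{**},x^*\rangle-f_t^*(x^*):\|x^*\|\le m(t)+k\}$$
is measurable, and $\theta_k(t)\uparrow f_t^{**}(x^{**})$. Each $\theta_k$ is integrable. Indeed, Lemma 1.1 applied to $f^1$ gives an integrable lower bound, and $(m+k)\|x^{**}-x_1\|+f_t(x_1)$ is an upper bound for $x_1\in\operatorname{dom}Pf$.

For a pair satisfying (1.1) we have $\langle x^{**},g(t)\rangle-\varphi(t)\le f_t^{**}(x^{**})$. This gives the inequality $\le$. Conversely, select a measurable $\varepsilon$-maximizer $g(t)$ in the definition of $\theta_k(t)$, and put $\varphi(t)=f_t^*(g(t))$. Then $\|g\|$ and $\varphi$ are integrable, so $\psi^*(x^{**})\ge P\theta_k-\varepsilon$. Let $\varepsilon\to0$ and $k\to\infty$. $\square$

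**Theorem 1.8.** *Let $X\not\supset\ell^1$, and let $f$ be an integrand such that almost all $f_t$ are finite and continuous at a common point $x_0$. Let $x_1\in\operatorname{dom}Pf$, $r>\max(\|x_0\|,\|x_1\|)$ and $x^*\in X^*$. Then, almost surely,*
$$\inf_{\|x\|\le r}\{P_nf(x)-\langle x,x^*\rangle\}\longrightarrow\min_{\|x^{**}\|\le r}\Big\{\int f_t^{**}(x^{**})P(dt)-\langle x^{**},x^*\rangle\Big\}.$$

*Proof.* Put $\nu(h)=\inf_{\|x\|\le r}\{h(x)-\langle x,x^*\rangle\}$ and $V_n=\nu(P_nf)$. By Lemma 1.7 and Fenchel duality on $X^*$, the proposed limit is the finite number
$$\omega=-\inf_{z^*\in X^*}\{\psi(z^*)+r\|z^*-x^*\|\}.\tag{1.6}$$

For $(Pg,P\varphi)\in M(f)$ we have $V_n\ge-P_n\varphi-r\|P_ng-x^*\|$ almost surely. Apply Lemma 1.2 to countably many pairs that approach the infimum in (1.6). This gives $\liminf_nV_n\ge\omega$ almost surely.

Next we show that $EV_n\le\omega$. By continuity at $x_0$ and Fenchel duality, for almost every sample there are $x_1^*,\dots,x_n^*$ with
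$$V_n=-\frac1n\sum_if_{t_i}^*(x_i^*)-r\Big\|x^*-\frac1n\sum_ix_i^*\Big\|.$$
If $k\ge\max_i\|x_i^*\|$, then $f_{t_i}^k\ge\langle\cdot,x_i^*\rangle-f_{t_i}^*(x_i^*)$, and so $\nu(P_nf^k)=V_n$. Thus the random variables $\nu(P_nf^k)$ increase to $V_n$. They are measurable, since each infimum may be taken over a countable set. They and $V_n$ lie between the integrable functions $-(1+r)P_nm-r\|x^*\|$ and $P_nf(x_1)-\langle x_1,x^*\rangle$. Therefore
$$EV_n=\lim_kE\,\nu(P_nf^k)\le\sup_k\nu(Pf^k)\le\omega.$$
The last step follows from Fenchel duality and $(Pf^k)^*\ge\psi$.

Finally, $nV_n$ is a superadditive process. By Kingman's ergodic theorem, $V_n$ converges almost surely to $\sup_nEV_n\le\omega$. $\square$

**Corollary 1.9.** *For $X$ and $f$ as in Theorem 1.8, the following are equivalent:*

(i) *$f$ obeys the weak law;*

(ii) *$f$ is regular;*

(iii) *$(Pf)^{**}=\int f_t^{**}\,P(dt)$ on $X^{**}$.*

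*If $X^*$ is separable, they are also equivalent to the strong law.*

*Proof.* Two members of $\mathcal E(X^*)$ coincide if and only if their conjugates coincide on $X^{**}$. So (ii) and (iii) are equivalent by Lemma 1.7. They imply the stated laws by Theorem 1.5 and Lemma 0.2.

Conversely, let $(x^*,c)\in\operatorname{epi}(Pf)^*$ and $\varepsilon>0$. By Theorem 0.1, $\{h:\nu(h)>-c-\varepsilon\}$ is a neighborhood of $Pf$. Either law therefore forces $\omega\ge-c$ for all large $r$. Letting $r\to\infty$ in (1.6) gives $\psi(x^*)\le c$. Hence $\psi=(Pf)^*$. $\square$

**2. Necessity of the conditions on the space.** We now show that the hypotheses on $X$ and $Y$ cannot be weakened. In the next three propositions, $T=[0,1]$ and $P$ is Lebesgue measure. An integrand is called *continuous* if it is real-valued, jointly continuous, and Lipschitz in $x$ uniformly in $t$. Such an integrand has deterministic constraints.

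**Proposition 2.1.** *If $X$ contains a copy of $\ell^1$, there are $\kappa>0$ and a continuous integrand, linear in $x$, with $Pf=0$ and $\|Qf\|\ge\kappa$ for every quadrature $Q$. In particular, $Pf$ is not in the slice closure of the functions $Qf$.*

*Proof.* Let $R:X\to C[0,1]$ be a bounded surjection, and put $f_t(x)=(Rx)(t)-\int_0^1Rx$. Then $Qf=R^*(Q-P)$. The operator $R^*$ is bounded below, and $Q-P$ has total variation $2$. This gives $\kappa$. The open set $\{\|x^*\|<\kappa\}\times\mathbb R$ meets $\operatorname{epi}(Pf)^*$ and misses every $\operatorname{epi}(Qf)^*$. $\square$

In the next proposition, the obstruction is chosen after the nodes.

**Proposition 2.2.** *Suppose $X^*$ is not separable.*

(i) *There is a continuous integrand $f$ such that $Q_nf$ slice converges to $Pf$ for no sequence of quadratures $Q_n$.*

(ii) *There is a measurable family of nonempty closed convex sets $A(t)\subset X$, all in the ball of radius $2$, such that for no sequence $Q_n$ do the indicators of $\operatorname{cl}\int A\,dQ_n$ slice converge to the indicator of $\operatorname{cl}\int A\,dP$.*

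*Proof.* Take $x_s$ and $x_b^*$ from Theorem 0.4 with $\varepsilon=1/9$. Let $\Theta\subset[0,1]$ be a Cantor set of measure $3/4$ containing $0$ and $1$. Let $J_1,J_2,\dots$ list its relatively clopen subsets. For $b\in\Delta$ and $t\in\Theta$ put
$$O_b=\bigcup_{b_k=1}J_k,\qquad\Gamma_t=\{b\in\Delta:b_k=0\text{ whenever }t\in J_k\}.$$
Each $\Gamma_t$ is nonempty and compact, and $b\in\Gamma_t$ if and only if $t\notin O_b$. Every relatively open subset of $\Theta$ is of the form $O_b$.

For $t\in\Theta$ define
$$f_t(x)=\max\Big(0,\ \max_{b\in\Gamma_t}\langle x,x_b^*\rangle\Big).$$
This is nonnegative, sublinear and $1$-Lipschitz in $x$. Given $n$, sufficiently close points $t,t'\in\Theta$ belong to the same sets among $J_1,\dots,J_n$. Then $\Gamma_t$ and $\Gamma_{t'}$ have the same projection on the first $n$ coordinates. Since $b\mapsto\langle x,x_b^*\rangle$ is uniformly continuous, $f_t(x)$ is continuous in $t\in\Theta$. Extend it affinely in $t$ across each gap of $\Theta$. The result is a continuous integrand.

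Put $\Gamma_t=\emptyset$ for $t\notin\Theta$, and for all $t\in[0,1]$ define
$$A(t)=\overline{\operatorname{conv}}\big(\{0\}\cup\{x_s:\Delta_s\cap\Gamma_t=\emptyset\}\big).$$
The sets $\{t:\Delta_s\cap\Gamma_t=\emptyset\}$ are Borel, so $A$ is measurable.

Now let $(Q_n)$ be any sequence of quadratures. Let $S$ consist of all their nodes in $\Theta$ and all endpoints of gaps. Since $S$ is countable, we can fix $b$ with
$$S\subset O_b,\qquad P(\Theta\setminus O_b)\ge\tfrac12.$$

(i) We have $b\in\Gamma_t$ on a set of measure at least $1/2$, and $f\geq0$. Hence $(x_b^*/2,0)\in\operatorname{epi}(Pf)^*$.

On the other hand, $Q_nf$ is a convex combination of finitely many $f_t$ with $t\in S$. None of the corresponding compact sets $\Gamma_t$ contains $b$, so some $\Delta_s$ contains $b$ and misses them all. Then $Q_nf(x_s)\le1/9$ and $\langle x_s,x_b^*/2\rangle\ge4/9$. Since $Q_nf$ is sublinear, every $z^*\in\operatorname{dom}(Q_nf)^*$ satisfies $\langle x_s,z^*\rangle\le1/9$. It follows that
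$$\|z^*-x_b^*/2\|\ge\tfrac16.$$
Thus a fixed neighborhood of $(x_b^*/2,0)$ misses every $\operatorname{epi}(Q_nf)^*$.

(ii) If $b\in\Gamma_t$, then $\sigma_{A(t)}(x_b^*)\le1/9$. Otherwise this number lies between $8/9$ and $10/9$. The first case occurs on a set of measure at least $1/2$, and the second occurs at every node. Therefore
$$\int\sigma_{A(t)}(x_b^*)P(dt)\le\tfrac{11}{18},\qquad\int\sigma_{A(t)}(z^*)Q_n(dt)\ge\tfrac89-2\|z^*-x_b^*\|$$
for all $n$ and $z^*$. So $(x_b^*,11/18)$ lies in the epigraph of the support function of $\int A\,dP$, and a fixed neighborhood of it misses the corresponding epigraph for every $Q_n$.

In both cases the conclusion follows from Theorem 0.1. $\square$

REMARK. In $\ell^1$, a version of (ii) can be checked directly. Index the unit vectors $e_J$ by the dyadic intervals, and let $A(t)=\overline{\operatorname{conv}}\{e_J:t\in J\}$. Given $t_1,t_2,\dots$, choose intervals $J_i\ni t_i$ of total length at most $1/2$, and put $B=\overline{\operatorname{conv}}\{e_{J_i}:i\geq1\}$. Every Minkowski average of the sets $A(t_i)$ meets $B$. The sum of the coordinates indexed by the $J_i$ equals $1$ on $B$ and is at most $1/2$ on $\int A\,dP$. So the distance from $\int A\,dP$ to $B$ is at least $1/2$.

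The last construction uses nested convex sets, a standard way of separating set convergences in nonreflexive spaces (compare [5], [6]).

**Proposition 2.3.** *If $X$ is not reflexive, there is a nonnegative real-valued integrand $f$ such that $Pf=\delta_{\{0\}}$ is not in the slice closure of the functions $Qf$.*

*Proof.* Fix $x^*\ne0$. Its kernel is not reflexive. By Šmulian's theorem, the hyperplane $\{x^*=1\}$ contains nonempty closed bounded convex sets $D_1\supset D_2\supset\cdots$ with empty intersection. The sets $C_k=[0,1]D_k$ are closed and convex, and $\bigcap_kC_k=\{0\}$.

Put $f_0=0$ and $f_t=2^k\operatorname{dist}(\cdot,C_k)$ for $2^{-k}<t\le2^{1-k}$. Then $Pf=\sum_k\operatorname{dist}(\cdot,C_k)=\delta_{\{0\}}$, so $(x^*,0)\in\operatorname{epi}(Pf)^*$. Each $Qf$ vanishes on some $D_k$. With $\rho=\sup_{D_1}\|x\|$, this gives
$$(Qf)^*(z^*)\ge1-\rho\|z^*-x^*\|.$$
A fixed neighborhood of $(x^*,0)$ therefore misses every $\operatorname{epi}(Qf)^*$. $\square$

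The same estimate shows that the increasing sequence $\delta_{C_k}$ does not slice converge to its pointwise limit. Hence the monotone convergence statement in [4, Proposition 2.2] requires reflexivity. This is why the approximation $Pf^k\uparrow Pf$ does not by itself give regularity.

We can now state the main results. Statements about all integrands range over all complete probability spaces.

**Theorem 2.4.** *Let $X$ be a separable Banach space. Within each group, the conditions are equivalent.*

(a1) *$X\not\supset\ell^1$.*

(a2) *Every integrand with deterministic constraints obeys the weak law.*

(a3) *For every continuous integrand on $[0,1]\times X$, $Pf$ is in the slice closure of the functions $Qf$.*

(b1) *$X^*$ is separable.*

(b2) *Every integrand with deterministic constraints obeys the strong law.*

(b3) *For every continuous integrand on $[0,1]\times X$, $Pf$ is the slice limit of some sequence $Q_nf$.*

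(c1) *$X$ is reflexive.*

(c2) *Every integrand obeys the strong law.*

(c3) *Every integrand obeys the weak law.*

(c4) *For every integrand on $[0,1]\times X$, $Pf$ is in the slice closure of the proper functions $Qf$.*

*Proof.* In each group, the condition on $X$ implies the stated laws by Proposition 1.4, Theorem 1.5 and Lemma 0.2. Here we use that a separable reflexive space has a separable dual, and that a space with separable dual contains no copy of $\ell^1$. Each law implies the last condition of its group, by taking suitable realizations of $P_n$. The last condition implies the first by Propositions 2.1, 2.2(i) and 2.3, respectively. $\square$

The implication from (c1) to (c2) is the theorem of King and Wets [16].

**Theorem 2.5.** *Let $X$ and $Y$ be separable Banach spaces, and consider the averaged parents $F_Q$ of admissible functions $F$ on $T\times X\times Y$.*

(a) *The weak law holds for all $F$ with deterministic constraints if and only if $X\not\supset\ell^1$.*

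(b) *The strong law holds for all $F$ with deterministic constraints if and only if $X^*$ and $Y^*$ are separable.*

(c) *The weak law holds for all $F$ if and only if $X$ is reflexive. The strong law holds for all $F$ if and only if $X$ is reflexive and $Y^*$ is separable.*

*Proof.* Sufficiency follows from Theorem 1.6 and Lemma 0.2.

For the necessity of the conditions on $X$, take $F_t(x,y)=f_t(x)+\delta_{\{0\}}(y)$, with $f$ from Proposition 2.1, 2.2(i) or 2.3. All sections equal $f$, and $F_Q^*(x^*,y^*)=(Qf)^*(x^*)$. The open sets found in those proofs, multiplied by $Y^*$, exclude convergence.

If $Y^*$ is not separable, take the sets $A(t)\subset Y$ of Proposition 2.2(ii), and put $F_t(x,y)=\delta_{A(t)}(y)$. Every $x$ is feasible, and the sections are the bounded functions $-\sigma_{A(t)}(y^*)$, constant in $x$. So $F$ is admissible with deterministic constraints. Since
$$F_Q^*(x^*,y^*)=\delta_{\{0\}}(x^*)+\int\sigma_{A(t)}(y^*)Q(dt),$$
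the estimates in that proof exclude convergence along every sequence. $\square$

REMARKS. The James tree space [13] is separable, contains no copy of $\ell^1$, and has a nonseparable dual. On it, the integrand of Proposition 2.2 has a curious property. Its sample averages almost surely enter and remain in any prescribed neighborhood of $Pf$, yet they converge along no sample path.

The test functions in the definition of $Q\to P$ cannot be restricted to continuous ones, as in the weak convergence of measures used in [4]. This is so in every infinite-dimensional $X$, by a construction of the kind used in [14]. Take a normalized weak\* null sequence $(x_k^*)$. We choose inductively quadratures $Q_k$ on $[0,1]$ and disjoint sets $G_k$, each a finite union of relatively open intervals, with $P(G_k)\le8^{-k}$. Let $Q_k$ be uniform on a grid of mesh less than $1/k$, so fine that $\operatorname{cl}(G_1\cup\dots\cup G_{k-1})$ has $Q_k$-mass at most $1/4$. Let $G_k$ contain the remaining nodes. Choose a continuous $\theta_k:[0,1]\to[0,1]$ that equals $1$ at these nodes and vanishes outside $G_k$. With $g=\sum_k\theta_kx_k^*$, the integrand $\langle x,g(t)\rangle$ is continuous, and $Q_k$ converges weakly to $P$. But $\|Q_kg\|\ge1/2$ and $\|Pg\|\le1/7$, so slice convergence fails.

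**3. Applications.** We give three consequences of Section 1. None of them assumes compactness of a feasible set or of an operator.

#### Saddle points

Let $L_Q(x,y^*)=\inf_y\{F_Q(x,y)-\langle y,y^*\rangle\}$ be the Lagrangian of $F_Q$, and define $L_P$ in the same way. When $F_Q$ is proper, $(x,y^*)$ is a saddle point of
$$L_Q(x,y^*)-\langle x,p^*\rangle+\langle q,y^*\rangle\tag{3.1}$$
if and only if $(p^*,y^*)\in\partial F_Q(x,q)$. For $(p^*,q)=0$ this reads $F_Q(x,0)+F_Q^*(0,y^*)=0$.

**Theorem 3.1.** *Let $X$ and $F$ be as in Theorem 1.6.*

(i) *Let $(\bar x,\bar y^*)$ be a saddle point of $L_P$. Almost surely there are $(p_n^*,q_n)\to0$ and $(x_n,y_n^*)\to(\bar x,\bar y^*)$, both in norm, such that for large $n$ the point $(x_n,y_n^*)$ is a saddle point of* (3.1) *with $(Q,p^*,q)=(P_n,p_n^*,q_n)$.*

(ii) *Almost surely, every weak $\times$ weak\* limit of a subsequence of saddle points of $L_{P_n}$ is a saddle point of $L_P$.*

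*If instead $X$ contains a copy of $\ell^1$, then* (i) *fails for some admissible $F$ with deterministic constraints.*

*Proof.* Write $F_n=F_{P_n}$. Apply Theorem 1.6 and Lemma 0.2 to balls of radius $1/j$. It follows that any given point of $\operatorname{epi}F_P$ is almost surely a norm limit of points of $\operatorname{epi}F_n$. The same holds for the conjugates.

(i) We argue as in [1]. There are $z_n\to(\bar x,0)$ and $z_n^*\to(0,\bar y^*)$ with
$$F_n(z_n)+F_n^*(z_n^*)-\langle z_n,z_n^*\rangle\to0.$$
The Brøndsted–Rockafellar theorem gives points $((x_n,q_n),(p_n^*,y_n^*))$ in the graph of $\partial F_n$ whose distance from $(z_n,z_n^*)$ tends to $0$.

(ii) Since $X\times Y$ is separable, $\operatorname{epi}F_P$ has a countable dense subset, and $F_P$ is the supremum of countably many continuous affine minorants. Almost surely all these points and minorants are approximated as above. Suppose saddle points $(x_n,y_n^*)$ converge to $(x,y^*)$ in the stated sense along a subsequence. Along it they are bounded, and we obtain
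$$\liminf F_n(x_n,0)\ge F_P(x,0),\qquad\liminf F_n^*(0,y_n^*)\ge F_P^*(0,y^*).$$
Hence $F_P(x,0)+F_P^*(0,y^*)\le0$, and the reverse inequality always holds.

For the last assertion, take $F_t=f_t+\delta_{\{0\}}$ with $f$ from Proposition 2.1. Every point is a saddle point of $L_P=0$. But (3.1) has a saddle point only if $p^*=Qf$, and then $\|p^*\|\ge\kappa$. $\square$

#### Convex programming

Let $C\subset X$ be nonempty, closed, bounded and convex, and let $Y$ be ordered by a closed convex cone $Y_+$. Let $f_t:X\to\mathbb R$ and $G_t:X\to Y$ be convex and continuous in $x$ and measurable in $t$. Assume that $|f_t(x)|+\|G_t(x)\|\le m(t)(1+\|x\|)$ with $m$ integrable. For $Q=P$ or a quadrature, put
$$\operatorname{val}(Q)=\inf\{Qf(x):x\in C,\ QG(x)\le0\}.$$
The choice $Y=C[0,1]$ allows a continuum of constraints in expectation.

**Theorem 3.2.** *Suppose $X\not\supset\ell^1$ and $-PG(x_0)\in\operatorname{int}Y_+$ for some $x_0\in C$. Then $\operatorname{val}(Q)\to\operatorname{val}(P)$ as $Q\to P$. In particular, $\operatorname{val}(P_n)\to\operatorname{val}(P)$ almost surely. In every $X$ that contains a copy of $\ell^1$, this fails for a linear objective on the unit ball.*

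*Proof.* Put $F_t(x,y)=f_t(x)+\delta_C(x)+\delta_{Y_+}(y-G_t(x))$. Then
$$F_Q(x,y)=\Phi_Q(x,y)=Qf(x)+\delta_C(x)+\delta_{Y_+}(y-QG(x)),$$
and likewise for $P$. The conjugate is finite only if $y^*\le0$ on $Y_+$. For such $y^*$ the section is $\delta_C+f_t-\langle G_t(\cdot),y^*\rangle$. So $F$ is admissible with deterministic constraints, and Theorem 1.6 applies.

The Slater condition gives a multiplier $\bar y^*$ with $F_P^*(0,\bar y^*)=-\operatorname{val}(P)$. For $Q$ near $P$, $\operatorname{epi}F_Q^*$ contains a point $(x^*,y^*,c)$ as close as we wish to $(0,\bar y^*,-\operatorname{val}(P))$. Since
$$\operatorname{val}(Q)\ge-c-\|x^*\|\sup_{x\in C}\|x\|,$$
we get $\liminf\operatorname{val}(Q)\ge\operatorname{val}(P)$.

Now let $x\in C$ satisfy $PG(x)\le0$, and put $x_\theta=(1-\theta)x+\theta x_0$ with $0<\theta<1$. Then $-PG(x_\theta)\in\operatorname{int}Y_+$. By (0.2), $QG(x_\theta)\le0$ for $Q$ near $P$. Hence $\limsup\operatorname{val}(Q)\le Pf(x_\theta)$. Let $\theta\to0$ and minimize over $x$.

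The last assertion follows from Proposition 2.1. $\square$

#### Optimal control

Let the controls range over an arbitrary Banach space $U$, such as $L^\infty[0,1]$. Let $\Lambda:U\to X$ be a bounded linear map from controls to states, and let $h\in\mathcal E(U)$ contain the deterministic costs and constraints. Put
$$J_Q(u)=h(u)+\int f_t(\Lambda u)\,Q(dt).$$

**Theorem 3.3.** *Let $f$ be a real-valued integrand such that $f_t$ is $m(t)$-Lipschitz with $m$ integrable. If $X\not\supset\ell^1$, then $J_Q$ slice converges to $J_P$ in $\mathcal E(U)$ as $Q\to P$. If $X^*$ is separable, then $J_{P_n}$ slice converges to $J_P$ almost surely, whether or not $U$ is separable.*

*Proof.* The functions $Qf$ and $Pf$ are finite and continuous. Fenchel duality gives
$$\operatorname{epi}J_Q^*=\operatorname{epi}h^*+\{(\Lambda^*x^*,c):(x^*,c)\in\operatorname{epi}(Qf)^*\},$$
and likewise for $P$. So the approximation of points of $\operatorname{epi}(Pf)^*$ given by Proposition 1.4 and Theorem 1.5 passes to $\operatorname{epi}J_P^*$. Also $J_Q(u)\to J_P(u)$ for each $u\in\operatorname{dom}h$. Theorem 0.1 proves the first assertion.

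If $X^*$ is separable, then by Theorem 2.4 all points of $\operatorname{epi}(Pf)^*$ are approximated outside one null set. Almost surely the functions $P_nf$ have bounded Lipschitz constants and converge to $Pf$ on a countable dense set, hence everywhere. The same argument now gives the second assertion. $\square$
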